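\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\muR}{\mu_{\mathcal R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title{Why Does a Trace Govern Pair Selection for DPO?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a language model is post-trained on a limited number of preference labels, its quality depends on which pairs of completions are labeled. Han, Goyal and Ma showed that one trace functional of the sampling design controls this dependence. It bounds the optimality gap of Direct Preference Optimization (DPO) from above, and the Bayes optimality gap of every estimator from below. We give a short, self-contained proof of their theorem for general nonlinear softmax policies. The upper bound rests on one observation. Near the optimum, subtracting the linear Taylor term from the excess loss preserves its mean and shrinks its range to the order of that mean. The scalar Hoeffding inequality on a single net then gives the rate $1/n$ with no logarithmic loss. The proof needs no matrix concentration, chaining, preliminary consistency theorem or third derivative. The lower bound is a direct version of the original van Trees argument, by one integration by parts.
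\end{abstract}

\section{Introduction}

Direct Preference Optimization (DPO) fits a language model to pairwise human judgments by minimizing a logistic loss \citep{rafailov2023}. Its target is the optimizer of the KL-regularized objective of reinforcement learning from human feedback (RLHF). Judgments are costly, so one would like to know how the choice of compared pairs affects the trained policy.

\citet[Theorem~1]{han2026} answer this question. If $n$ pairs are drawn from a design $D$, the optimality gap is governed by $\tr(I\Sigma_D^\dagger)/n$, where $I$ is the Fisher information of the policy and $\Sigma_D$ is the design covariance. Most of their proof concerns the upper bound, because the DPO risk of a nonlinear policy is not convex. They first bound the population Hessian from below on a ball. They transfer this bound to the empirical Hessian using a net, the matrix Bernstein inequality and third derivatives. A second net gives a uniform law of large numbers, which places the estimator in the ball. Finally, they integrate the Hessian along a segment and apply first-order optimality.

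This paper shows that the empirical Hessian need not be studied at all. At a small distance $t$ from the optimum, the excess loss of one comparison has size $t$ but mean of order $t^2$. This mismatch is why a union bound over a single net usually costs a factor $\log n$. The part of size $t$, however, is linear in the parameter and has mean zero. Once it is subtracted, size and mean are both of order $t^2$. Hoeffding's inequality then gives a failure probability $e^{-n/C}$, with the same $C$ at every distance. We can therefore afford a net of mesh of order $1/n$, and round the estimator to that net.

\textbf{Contributions.}
First, we replace the four stages above by one union bound and a quadratic inequality. The leading constant remains independent of the design, and the sample-size threshold keeps its order. Second, the proof uses less than the original: two derivatives instead of three, and only the fact that the estimator fits the data at least as well as the true parameter. Third, we derive the lower bound directly, with the same constant $\beta/2$ and no larger threshold. This last part condenses the original argument and does not change its method.

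\subsection{Literature Review}

The closest work is \citet{han2026}, to whom the model, the assumptions and the theorem are due. The elementary estimates in our Lemmas~\ref{lem:gap} and~\ref{lem:basic} also appear there, up to numerical constants. We reprove everything that we use.

\textbf{Trace criteria for maximum likelihood} were studied earlier by \citet{chaudhuri2015} for active learning and by \citet{ge2023} for covariate shift. The former assume a convex loss, and the general upper bound of the latter assumes a unique empirical local minimum. Both require a Lipschitz Hessian.

\textbf{Rates for nonconvex empirical risk minimization} are classically obtained by chaining and peeling \citep[Theorem~5.52 and Corollary~5.53]{vaart1998}. \citet{zekhnini2026} give recent finite-sample results of this kind, and discuss the logarithm lost by applying Hoeffding's inequality to the loss on a single net. \citet{mei2018} instead prove uniform convergence of gradients and Hessians.

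\textbf{Separating the linear term} of an empirical risk from its remainder is an old idea. It underlies the stochastic differentiability of \citet{pollard1985} and the restricted strong convexity of \citet{negahban2012} and \citet{loh2015}. In convex problems, \citet{zhang2017} apply vector concentration on a net to gradients recentered at the optimum. Our argument is an elementary instance of this idea. We need a lower bound on the scalar remainder only at the net points, and the same event also excludes distant minimizers.

The lower bound uses the \textbf{van Trees method} \citep{vantrees1968} with parameter-dependent weights, as developed by \citet{gill1995}. We follow \citet{han2026} in applying it to the square root of the policy with weight $\Sigma_D^\dagger$.

\section{Problem definition}

\textbf{RLHF objective.}
There are finitely many prompts $x$, and $\E_x$ averages over them. Each prompt has a set $\mathcal A(x)$ of at most $d_{\max}$ completions. Given a reward $r^\star$, a positive reference policy $\pi_0$ and $\beta>0$, let
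\[
J(\pi)\doteq\E_x\Big[\E_{y\sim\pi(\cdot\mid x)}r^\star(x,y)-\beta\KL\big(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x)\big)\Big].
\]
Its maximizer is $\pi^\star(y\mid x)=\pi_0(y\mid x)e^{r^\star(x,y)/\beta}/Z(x)$, where $Z(x)$ normalizes.

\textbf{Preference data.}
Each prompt has a candidate pool $\mathcal Y_x\subseteq\mathcal A(x)$. A design $D$ is a distribution on the set $\mathcal E$ of pairs $e=(x,y^+,y^-)$ of distinct candidates. The data $\mathcal D_n=\{(e_i,a_i)\}_{i=1}^n$ are i.i.d., with $e_i\sim D$ and $a_i\in\{0,1\}$. Labels follow the Bradley--Terry model
\[
\Pr(a=1\mid e)=\sigma\big(r^\star(x,y^+)-r^\star(x,y^-)\big),\qquad \sigma(u)\doteq(1+e^{-u})^{-1}.
\]

\textbf{Policy class and DPO.}
For $\theta\in\Theta\subset\R^p$, let $\pi_\theta(y\mid x)\propto\exp f_\theta(x,y)$ on $\mathcal A(x)$. Any feature map is absorbed into $f_\theta$. The logit of a pair and its gradient are
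\[
u_\theta(e)\doteq\beta\big(f_\theta(x,y^+)-f_\theta(x,y^-)\big)-\beta\log\frac{\pi_0(y^+\mid x)}{\pi_0(y^-\mid x)},
\qquad g(e;\theta)\doteq\nabla_\theta u_\theta(e).
\]
With the logistic loss $\ell(a,u)\doteq\log(1+e^u)-au$, the empirical and population risks are
\[
L_n(\theta)\doteq\frac1n\sum_{i=1}^n\ell(a_i,u_\theta(e_i)),\qquad L(\theta)\doteq\E L_n(\theta).
\]
A DPO estimator is a minimizer of $L_n$ over $\Theta$.

\textbf{Notation.}
Norms are Euclidean for vectors and operator norms for matrices, and $\dagger$ denotes the pseudoinverse. The design covariance and the identifiable space are
\[
\Sigma_D(\theta)\doteq\E_{e\sim D}\big[g(e;\theta)g(e;\theta)^\top\big],\qquad
H\doteq\operatorname{span}\{g(e;\theta^\star):e\in\mathcal E\},
\]
where $\theta^\star$ is as in Assumption~\ref{ass:real}. We write $d_H\doteq\dim H$ and exclude the trivial case $d_H=0$.

\subsection{Regularity assumptions}

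We keep the assumptions of \citet{han2026} and their numbering, but drop the bounds on the feature map and on third derivatives.

\begin{assumption}[Identifiability and realizability]\label{ass:real}
We have $\pi^\star=\pi_{\theta^\star}$ for some $\theta^\star\in\Theta$, and $\Theta$ is a compact convex subset of $\theta^\star+H$.
\end{assumption}

In particular, $\Pr(a=1\mid e)=\sigma(u_{\theta^\star}(e))$. The point $\theta^\star$ may lie on the boundary of $\Theta$.

\begin{assumption}[Boundedness and smoothness]\label{ass:smooth}
Each map $\theta\mapsto f_\theta(x,y)$ is $C^2$ on $\Theta$, with $|f_\theta|\le\alpha_0$, $\|\nabla f_\theta\|\le\alpha_1$ and $\|\nabla^2f_\theta\|\le\alpha_2$.
\end{assumption}

\begin{assumption}[Feature separation]\label{ass:sep}
For some $\Delta_g>0$, all $\theta\in\Theta$, all $x$ and all unit $v\in H$,
\[
\max_{y,y'\in\mathcal Y_x}\big|v^\top\big(\nabla f_\theta(x,y)-\nabla f_\theta(x,y')\big)\big|\ge\Delta_g .
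\]
\end{assumption}

\begin{assumption}[Design coverage]\label{ass:cover}
(a) The smallest eigenvalue of $\Sigma_D(\theta^\star)$ on $H$ is at least $\mu_\star>0$.
(b) For all $\theta$ in a given region $\mathcal R\subseteq\Theta$, that of $\Sigma_D(\theta)$ is at least $\muR>0$.
\end{assumption}

\begin{assumption}[Unique population minimizer]\label{ass:unique}
The minimum of $L$ over $\Theta$ is attained at only one point.
\end{assumption}

\begin{assumption}[Prior regularity]\label{ass:prior}
The parameter $\theta^\star$ has a density $\rho\in C^1(\Theta)$ that is positive in the interior of $\Theta$, vanishes on $\partial\Theta$, and satisfies $\mathcal I_\rho\doteq\int_\Theta\|\nabla\log\rho\|^2\rho\,d\theta<\infty$.
\end{assumption}

In Assumption~\ref{ass:prior}, density, interior and boundary refer to the affine space $\theta^\star+H$, and Assumption~\ref{ass:real} applies to each value of $\theta^\star$. Thus $H$ is the direction space of $\Theta$, the same for all $\theta^\star$, and $\supp\rho=\Theta$.

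\textbf{Model constants.}
Let $R$ be the diameter of $\Theta$, and let $U\ge1$ bound $|u_\theta(e)|$ on $\Theta\times\mathcal E$. Set
\[
G\doteq2\beta\alpha_1,\quad B\doteq2\beta\alpha_2,\quad M\doteq\frac{G^2}4+B,\quad
\kappa\doteq\sigma'(U)\le\frac14,\quad
\underline\mu\doteq\Big(\frac{e^{-2\alpha_0}\Delta_g}{d_{\max}}\Big)^2 .
\]
None of these constants depends on the design.

\section{Main results}

\begin{definition}[Fisher information and trace criterion]
With $s_\theta(x,y)\doteq\nabla_\theta\log\pi_\theta(y\mid x)$, let
\[
I(\theta)\doteq\E_x\E_{y\sim\pi_\theta(\cdot\mid x)}\big[s_\theta s_\theta^\top\big],
\qquad T_D(\theta)\doteq\tr\big(I(\theta)\Sigma_D^\dagger(\theta)\big).
\]
\end{definition}

\begin{theorem}[Theorem~1 of Han, Goyal and Ma, with explicit constants]\label{thm:main}
Let Assumptions~\ref{ass:real}--\ref{ass:sep} hold.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Upper bound.}
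Let Assumptions~\ref{ass:cover}(a) and~\ref{ass:unique} also hold. Put $r\doteq\sqrt{\mu_\star}/B\in(0,\infty]$ and, with $\inf\emptyset=\infty$,
\begin{gather*}
\Delta_\sep\doteq\inf\{L(\theta)-L(\theta^\star):\theta\in\Theta,\ \|\theta-\theta^\star\|\ge r\},\\
C_\loc\doteq\frac{32U^2}{\Delta_\sep^2},\qquad
C_\Hess\doteq\frac{128M^2}{\kappa^2\mu_\star^2},\qquad C\doteq C_\loc+C_\Hess .
\end{gather*}
Then $C<\infty$. Let $\delta\in(0,1)$ and
\[
n\ge n_0(\delta)\doteq2C\big[d_H\log(1+4GRCd_H)+\log(2/\delta)\big].
\]
With probability at least $1-\delta$, every $\hat\theta_n\in\Theta$ with $L_n(\hat\theta_n)\le L_n(\theta^\star)$, and hence every DPO estimator, satisfies
\[
J(\pi^\star)-J(\pi_{\hat\theta_n})\le\frac{C_{\rm ub}(\delta)}{n}\,T_D(\theta^\star),
\qquad C_{\rm ub}(\delta)\doteq\frac{98\,\beta\alpha_1^2\,d_H}{\underline\mu\,\kappa^2\,\delta}.
\]

\item[\textbf{(ii)}] \textbf{Lower bound.}
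Let Assumptions~\ref{ass:cover}(b) and~\ref{ass:prior} also hold, with $\mathcal R=\supp\rho$. Put
\[
\Lambda\doteq\alpha_2+2\alpha_1^2+\frac{2\alpha_1GB}{\muR},\quad
c_{\rm reg}\doteq\frac{32G^2}{\underline\mu\,\muR}\Big(\Lambda^2+\frac{\alpha_1^2}{d_H^2}\Big),\quad
n_{\rm lb}\doteq\Big\lceil\frac{c_{\rm reg}}{\muR}(1+\mathcal I_\rho)\Big\rceil .
\]
For $n\ge n_{\rm lb}$, every policy $\tilde\pi_n$ computed from $\mathcal D_n$ satisfies
\[
\E_{\theta^\star\sim\rho}\E_{\mathcal D_n\mid\theta^\star}\big[J(\pi_{\theta^\star})-J(\tilde\pi_n)\big]
\ge\frac{\beta}{2n}\,\E_{\theta^\star\sim\rho}T_D(\theta^\star).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statement]
Since $d_H\le p$, we have
\[
n_0(\delta)=\widetilde{\mathcal O}\big(C_\loc\,p+C_\Hess\,d_H+(C_\loc+C_\Hess)\log(1/\delta)\big),
\]
as in \citet{han2026}. In their Appendix~C.2, the two complexity parameters likewise scale as $\Delta_\sep^{-2}$ and $\mu_\star^{-2}$. They measure separation outside a ball of radius smaller than $r$, so our $\Delta_\sep$ is at least theirs. Our $C_{\rm ub}(\delta)$ equals theirs up to a numerical factor, and involves neither $\mu_\star$ nor $\Delta_\sep$. Our $c_{\rm reg}$ is no larger than the one in their Appendix~E, which also depends on $\muR$.
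\end{remark}

The complete proof is in Appendix~\ref{app:proof}. It has three steps.

\textbf{Step 1: Bounds on the optimality gap.}
The gap is a KL divergence. It is therefore at least a multiple of the squared Hellinger distance, and at most a multiple of $\|\theta-\theta^\star\|^2$.

\textbf{Step 2: Upper bound from one net.}
We subtract the linear term from $L_n(\theta)-L_n(\theta^\star)$ when $\|\theta-\theta^\star\|<r$. With high probability, the result is at least half its mean at every point of a fine net. Evaluating this inequality at the net point closest to $\hat\theta_n$ bounds the estimation error by the gradient $\nabla L_n(\theta^\star)$.

\textbf{Step 3: Lower bound by integration by parts.}
For each $(x,y)$, integration by parts gives the correlation between the error in $\sqrt{\pi_\theta(y\mid x)}$ and a test variable. Expanding a square and summing over $(x,y)$ produces the trace.

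\section{Discussion and Limitations}

The upper bound never uses stationarity of the estimator. It therefore also covers an optimizer that stops early, provided its empirical risk is at most that of $\theta^\star$. We have not tried to improve the factor $d_H/\delta$ or the dependence on $\underline\mu$ and $\kappa$, so the two bounds match in the same sense as in \citet{han2026}. Their second theorem, on plug-in designs, is a separate perturbation result and is not treated here.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use orthonormal coordinates on $\theta^\star+H$. Thus $\Theta\subset\R^{d_H}$, gradients are projected onto $H$, and matrices are restricted to $H$ as quadratic forms. The assumptions are preserved. So is $T_D(\theta^\star)$, because $\Sigma_D^\dagger(\theta^\star)$ vanishes on $H^\perp$ and is the ordinary inverse on $H$. Routine estimates are collected in Lemma~\ref{lem:basic} of Appendix~\ref{app:tech}.

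\subsection{Step 1: bounds on the optimality gap}

\begin{lemma}[Two bounds on the gap]\label{lem:gap}
For every policy $\pi$ and every $\theta\in\Theta$,
\begin{align}
J(\pi^\star)-J(\pi)&\ge\beta\,\E_x\sum_y\Big(\sqrt{\pi(y\mid x)}-\sqrt{\pi^\star(y\mid x)}\Big)^2,\label{eq:gap-lb}\\
J(\pi^\star)-J(\pi_\theta)&\le\tfrac12\beta\alpha_1^2\|\theta-\theta^\star\|^2.\label{eq:gap-ub}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Substituting $r^\star=\beta\log(\pi^\star/\pi_0)+\beta\log Z$ into $J$ gives $J(\pi^\star)-J(\pi)=\beta\,\E_x\KL(\pi\|\pi^\star)$. Fix $x$. Since $\log t\le t-1$,
\[
\KL(\pi\|\pi^\star)=-2\,\E_\pi\log\sqrt{\pi^\star/\pi}\ge2-2\sum_y\sqrt{\pi\pi^\star},
\]
which proves \eqref{eq:gap-lb}. For $h\doteq f_{\theta^\star}-f_\theta$ we have $\KL(\pi_\theta\|\pi^\star)=\log\E_{\pi_\theta}e^{h}-\E_{\pi_\theta}h$ and $|h|\le\alpha_1\|\theta-\theta^\star\|$. Hoeffding's lemma \eqref{eq:hoeffding} now gives \eqref{eq:gap-ub}.
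\end{proof}

\subsection{Step 2: upper bound from one net}

We work under the hypotheses of part (i) and translate so that $\theta^\star=0$. Write
\[
\Sigma\doteq\Sigma_D(0),\qquad\|v\|_\Sigma\doteq\sqrt{v^\top\Sigma v},\qquad K(\theta)\doteq L(\theta)-L(0).
\]
Call $\theta\in\Theta$ \emph{near} if $\|\theta\|<r$, and \emph{far} otherwise.

\begin{lemma}[Growth of the population risk]\label{lem:growth}
We have $\Delta_\sep>0$, and $K(\theta)\ge\frac\kappa8\|\theta\|_\Sigma^2$ for every near $\theta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
On $[-U,U]$ we have $\partial_u^2\ell=\sigma'\ge\kappa$. At $u=u_0(e)$, the derivative $\partial_u\ell=\sigma(u)-a$ has mean zero given $e$. Taylor's theorem in $u$ therefore gives
\[
K(\theta)\ge\tfrac\kappa2\|u_\theta-u_0\|_{L^2(D)}^2 .
\]
So $0$ minimizes $L$, and $\Delta_\sep>0$ by Assumption~\ref{ass:unique}, continuity and compactness. For near $\theta$,
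\[
|u_\theta(e)-u_0(e)-g(e;0)^\top\theta|\le\tfrac B2\|\theta\|^2\le\tfrac12\sqrt{\mu_\star}\,\|\theta\|\le\tfrac12\|\theta\|_\Sigma .
\]
Since $g(\cdot\,;0)^\top\theta$ has $L^2(D)$ norm $\|\theta\|_\Sigma$, it follows that $\|u_\theta-u_0\|_{L^2(D)}\ge\frac12\|\theta\|_\Sigma$.
\end{proof}

The key quantity is the empirical excess risk, with its linear term removed at near points:
\[
X_n(\theta)\doteq L_n(\theta)-L_n(0)-\mathbf 1\{\|\theta\|<r\}\,\theta^\top\nabla L_n(0).
\]

\begin{lemma}[One tail bound at every scale]\label{lem:point}
For each fixed $\theta\in\Theta$, $\ \Pr\big(X_n(\theta)<\frac12K(\theta)\big)\le e^{-n/C}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
The event is empty for $\theta=0$, so let $\theta\ne0$. By Lemma~\ref{lem:basic}(b), $X_n(\theta)$ is an average of $n$ i.i.d.\ terms with mean $K(\theta)$. By Hoeffding's inequality \eqref{eq:hoeffding}, it suffices to bound their absolute values by some $b$ with $8b^2/K(\theta)^2\le C$.

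If $\theta$ is far, take $b=2U$, since $\ell$ is $1$-Lipschitz in $u$. As $K(\theta)\ge\Delta_\sep$, the ratio is at most $C_\loc$.

If $\theta$ is near, each term is a first-order Taylor remainder of the loss, so Lemma~\ref{lem:basic}(a) allows $b=\frac M2\|\theta\|^2$. Lemma~\ref{lem:growth} gives $K(\theta)\ge\frac{\kappa\mu_\star}8\|\theta\|^2$. The powers of $\|\theta\|$ cancel, and the ratio is at most $C_\Hess$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\mathcal N$ be a maximal $\frac1{Gn}$-separated subset of $\Theta$. Every point of $\Theta$ is within $\frac1{Gn}$ of $\mathcal N$. Comparing volumes of balls gives
\[
|\mathcal N|\le(1+2GRn)^{d_H}
\le(1+4GRCd_H)^{d_H}\Big(1+\frac n{2Cd_H}\Big)^{d_H}
\le(1+4GRCd_H)^{d_H}e^{n/(2C)} .
\]
Hence $|\mathcal N|e^{-n/C}\le\delta/2$ for $n\ge n_0(\delta)$. Next, $\xi\doteq\|\Sigma^{-1/2}\nabla L_n(0)\|$ satisfies $\E\xi^2\le d_H/(4n)$ by Lemma~\ref{lem:basic}(b). Lemma~\ref{lem:point} and Markov's inequality show that, with probability at least $1-\delta$,
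\begin{equation}\label{eq:event}
X_n(\theta)\ge\tfrac12K(\theta)\ \text{ for all }\theta\in\mathcal N,
\qquad\text{and}\qquad \xi^2\le\frac{d_H}{2n\delta}.
\end{equation}

Assume \eqref{eq:event}, and choose $\theta\in\mathcal N$ within $\frac1{Gn}$ of $\hat\theta_n$. Both $L_n$ and $\|\cdot\|_\Sigma$ are $G$-Lipschitz by Lemma~\ref{lem:basic}(a). Since $L_n(\hat\theta_n)\le L_n(0)$, we obtain
\[
L_n(\theta)-L_n(0)\le\frac1n,\qquad\|\hat\theta_n\|_\Sigma\le\|\theta\|_\Sigma+\frac1n .
\]
If $\theta$ were far, \eqref{eq:event} would give $n\le2/\Delta_\sep$. This is impossible, because then $\Delta_\sep\le2U$ and so $n\ge C_\loc\ge16/\Delta_\sep$. Thus $\theta$ is near. Lemma~\ref{lem:growth}, \eqref{eq:event} and Cauchy--Schwarz give
\[
\frac\kappa{16}\|\theta\|_\Sigma^2\le X_n(\theta)\le\frac1n+\xi\,\|\theta\|_\Sigma .
\]
Solving this quadratic inequality and using $\kappa\le\frac14$ yields
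\[
\|\hat\theta_n\|_\Sigma\le\frac{16\xi}\kappa+\frac4{\sqrt{\kappa n}}+\frac1n
\le\Big(\frac{16}{\sqrt2}+2+\frac14\Big)\frac1\kappa\sqrt{\frac{d_H}{n\delta}}
\le\frac{14}\kappa\sqrt{\frac{d_H}{n\delta}} .
\]
Finally, by Lemma~\ref{lem:basic}(c),
\[
\|\hat\theta_n\|^2\le\tr(\Sigma^{-1})\,\|\hat\theta_n\|_\Sigma^2\le\frac{T_D(\theta^\star)}{\underline\mu}\cdot\frac{196\,d_H}{\kappa^2n\delta},
\]
and \eqref{eq:gap-ub} completes the proof.
\end{proof}

\subsection{Step 3: lower bound by integration by parts}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $\theta$ for the random true parameter, $\Sigma$ for $\Sigma_D(\theta)$, and $\E$ for the expectation over $(\theta,\mathcal D_n)$. The data take finitely many values, with likelihood $p_\theta=e^{-nL_n(\theta)}\prod_iD(e_i)$. Fix $(x,y)$ and define
\begin{gather*}
\psi(\theta)\doteq\sqrt{\pi_\theta(y\mid x)},\qquad
\tilde\psi\doteq\sqrt{\tilde\pi_n(y\mid x)},\qquad
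v\doteq\Sigma^{-1}\nabla\psi,\qquad
q\doteq v^\top\nabla\psi=v^\top\Sigma v,\\
w\doteq\dv v+v^\top\nabla\log\rho,\qquad
W\doteq\frac{\dv(\rho\,p_\theta v)}{\rho\,p_\theta}=w-n\,v^\top\nabla L_n(\theta).
\end{gather*}

We first bound $w$. Lemma~\ref{lem:basic}(d) gives $\|v\|\le\alpha_1\psi/\muR$. Differentiating $\Sigma v=\nabla\psi$ gives $\Sigma\,\partial_jv=\partial_j\nabla\psi-(\partial_j\Sigma)v$, where $\|\partial_j\Sigma\|\le2GB$ by Lemma~\ref{lem:basic}(a). Hence $\|\partial_jv\|\le\Lambda\psi/\muR$, and
\begin{equation}\label{eq:w}
w^2\le\frac{\psi^2}{\muR^2}\big(d_H\Lambda+\alpha_1\|\nabla\log\rho\|\big)^2
\le\frac{\psi^2}{\muR^2}\big(d_H^2\Lambda^2+\alpha_1^2\big)\big(1+\|\nabla\log\rho\|^2\big).
\end{equation}
In particular, $W$ is square integrable.

For each value of the data, the field $(\tilde\psi-\psi)\rho\,p_\theta v$ is $C^1$ on $\Theta$ and vanishes on $\partial\Theta$. Its divergence integrates to zero, by the fundamental theorem of calculus on axis-parallel chords of $\Theta$. Summing over the data gives the first relation below, and Lemma~\ref{lem:basic}(b) gives the second:
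\[
\E\big[(\tilde\psi-\psi)W\big]=\E q,\qquad \E W^2\le\frac n4\,\E q+\E w^2 .
\]
Expanding $\E\big(\tilde\psi-\psi-\frac4nW\big)^2\ge0$ now yields
\begin{equation}\label{eq:scalar}
\E(\tilde\psi-\psi)^2\ge\frac4n\,\E q-\frac{16}{n^2}\,\E w^2 .
\end{equation}

Sum \eqref{eq:scalar} over $y$ and average over $x$. We have $\sum_y\psi^2=1$, and $\nabla\psi=\frac12\psi s_\theta$ gives $4\,\E_x\sum_yq=T_D(\theta)$. By \eqref{eq:gap-lb} and \eqref{eq:w},
\[
\frac1\beta\,\E\big[J(\pi_\theta)-J(\tilde\pi_n)\big]
\ge\frac{\E T_D(\theta)}n-\frac{16(d_H^2\Lambda^2+\alpha_1^2)(1+\mathcal I_\rho)}{n^2\muR^2}
\ge\frac{\E T_D(\theta)}n-\frac{n_{\rm lb}}{2n^2}\cdot\frac{\underline\mu\,d_H^2}{G^2}.
\]
Lemma~\ref{lem:basic}(a,c) and Cauchy--Schwarz give
\[
T_D(\theta)\ge\underline\mu\tr(\Sigma^{-1})\ge\frac{\underline\mu\,d_H^2}{\tr\Sigma}\ge\frac{\underline\mu\,d_H^2}{G^2}.
\]
For $n\ge n_{\rm lb}$, the subtracted term is therefore at most $\E T_D(\theta)/(2n)$.
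\end{proof}

\section{Technical lemmas}\label{app:tech}

The only results that we quote are Hoeffding's lemma and Hoeffding's inequality \citep{hoeffding1963}. If $Y_1,\dots,Y_n$ are i.i.d.\ in $[-b,b]$ with mean $m$, then
\begin{equation}\label{eq:hoeffding}
\log\E e^{Y_1}-m\le\frac{b^2}2,
\qquad\text{and, if }m>0,\qquad
\Pr\Big(\frac1n\sum_{i=1}^nY_i<\frac m2\Big)\le\exp\Big(-\frac{nm^2}{8b^2}\Big).
\end{equation}

\begin{lemma}[Elementary estimates]\label{lem:basic}
Under Assumptions~\ref{ass:real}--\ref{ass:sep}, the following hold for all $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] We have $\|g(e;\theta)\|\le G$ and $\|\nabla^2u_\theta(e)\|\le B$. The gradient and Hessian of $\theta\mapsto\ell(a,u_\theta(e))$ have norms at most $G$ and $M$, respectively.
\item[(b)] When $\theta$ is the true parameter, $\nabla L_n(\theta)$ has mean zero and $\Cov(\nabla L_n(\theta))\preceq\Sigma_D(\theta)/(4n)$.
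\item[(c)] We have $v^\top I(\theta)v\ge\underline\mu$ for every unit $v\in H$.
\item[(d)] The function $\psi=\sqrt{\pi_\theta(y\mid x)}$ satisfies $\|\nabla\psi\|\le\alpha_1\psi$ and $\|\nabla^2\psi\|\le(\alpha_2+2\alpha_1^2)\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The first two bounds follow from the definition of $u_\theta$. The loss has gradient $(\sigma(u_\theta)-a)g$ and Hessian $\sigma'(u_\theta)gg^\top+(\sigma(u_\theta)-a)\nabla^2u_\theta$, where $|\sigma-a|\le1$ and $0\le\sigma'\le\frac14$.

(b) Given $e$, the factor $\sigma(u_\theta(e))-a$ has mean zero and variance at most $\frac14$. The $n$ observations are independent.

(c) We have $s_\theta=\nabla f_\theta-\E_{\pi_\theta}\nabla f_\theta$. With $h\doteq v^\top\nabla f_\theta$, this gives
\[
v^\top I(\theta)v=\E_x\Var_{\pi_\theta}(h)=\E_x\sum_{\{y,y'\}}\pi_\theta(y\mid x)\,\pi_\theta(y'\mid x)\big(h(x,y)-h(x,y')\big)^2 .
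\]
Keep only the pair supplied by Assumption~\ref{ass:sep}, and use $\pi_\theta\ge e^{-2\alpha_0}/d_{\max}$.

(d) The formula for $s_\theta$ gives $\|s_\theta\|\le2\alpha_1$ and $\nabla s_\theta=\nabla^2f_\theta-\E_{\pi_\theta}\nabla^2f_\theta-\Cov_{\pi_\theta}(\nabla f_\theta)$, so $\|\nabla s_\theta\|\le2\alpha_2+\alpha_1^2$. Now use $\nabla\psi=\frac12\psi s_\theta$ and $\nabla^2\psi=\psi\big(\frac14s_\theta s_\theta^\top+\frac12\nabla s_\theta\big)$.
\end{proof}

\end{document}
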